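# The Approximation Threshold of Stochastic Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Stochastic Packing, items with independent random sizes in $\mathbb R_+^d$ are inserted one at a time into a knapsack, until some coordinate overflows. Dean, Goemans and Vondrák gave a $(6d+1)$-approximation to the optimal adaptive policy, and proved hardness of approximation within $d^{1-\epsilon}$.

We determine the approximation threshold, including its leading constant, when the size distributions are listed explicitly and $d$ is part of the input. For every fixed $\epsilon>0$, there is a polynomial-time adaptive policy with ratio $(1+\epsilon)d+3$, while approximating the adaptive optimum within $(1-\epsilon)d$ is NP-hard, even for unit values. The hardness is due to the randomness of the sizes, since deterministic instances admit ratio $\epsilon d+2$.

We also find in polynomial time a non-adaptive policy with ratio $(8/7+\epsilon)d+O_\epsilon(\sqrt d\log 2d)$. Thus the adaptivity gap is at most $(8/7+o(1))d$. A simple example shows that it is at least $d$.

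## 1 Stochastic Packing

We study the general form of the problem introduced in [7], a packing integer program (PIP) whose columns are random and are revealed only when chosen.

**Definition 1.1.** *An instance of Stochastic Packing consists of items with values $v_i\ge0$ and mutually independent random sizes $S(i)\in\mathbb R_+^d$. The coordinates of one item may be correlated. Each distribution has finite support and is listed explicitly, with rational data. The capacity is $1$ in every coordinate.*

*Items are attempted one by one, each at most once, and an attempt reveals the size. An item that fits on top of the current load earns its value. The first item that does not fit earns nothing and ends the process.*

**Definition 1.2.** *An adaptive policy may choose each item using the sizes seen so far. A non-adaptive policy is a fixed sequence of items. The best expected values of the two kinds of policy are $ADAPT$ and $NONADAPT$. The adaptivity gap is the supremum of $ADAPT/NONADAPT$ over instances of dimension $d$.*

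A randomized policy is a mixture of deterministic ones, so randomization increases neither optimum. Throughout, $\epsilon$ is a constant, on which the exponent of a polynomial running time may depend. The capacity is never enlarged.

### 1.1 Known results

Dean, Goemans and Vondrák [7] proved that a non-adaptive greedy algorithm obtains $ADAPT/(6d+1)$, and that the adaptivity gap is at least $\sqrt d/2$. They also showed that deterministic PIP is hard to approximate within $d^{1-\epsilon}$ unless $NP=ZPP$. By [15], the assumption $P\ne NP$ suffices. Doron-Arad, Kulik and Manurangsi [9] study the deterministic problem when the running time may be exponential in $d$.

For $d=1$, a $(3+\epsilon)$-approximation was obtained in [8] by combining a greedy order with a shallow decision tree. The ratio was improved to $8/3+\epsilon$ by Bhalgat, Goel and Khanna [5], and to $2+\epsilon$ by Bhalgat [4]; see also Ma [14]. The approximation scheme in [5] extends to fixed $d$, but requires extra capacity. Barak and Talgam-Cohen [3] give recent bounds for one-dimensional policies with limited adaptivity.

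### 1.2 Our results

The table compares our bounds with those of [7]. All of them concern general Stochastic Packing.

| | Bound in [7] | This paper |
|---|---|---|
| Polynomial-time approximation | $6d+1$ | $(1+\epsilon)d+3$ (Theorem 4.1) |
| Inapproximability, $d$ part of the input | $d^{1-\epsilon}$ | $(1-\epsilon)d$ (Theorem 6.2) |
| Polynomial-time non-adaptive approximation | $6d+1$ | $(\frac87+\epsilon)d+O_\epsilon(\sqrt d\log 2d)$ (Theorem 5.1) |

Our main result is that the first two rows match. The algorithm is a multidimensional version of the approach of [8, 4]. The reduction requires a new construction, because no deterministic instance can give hardness linear in $d$ (Section 6). It starts from a theorem of Chan [6] and stores a labeling of a constraint system in the orders of magnitude of the loads. If the system is nearly satisfiable, a policy can fill almost all $d$ coordinates in succession. Otherwise, it can do little more than reach the first large size.

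The third row bounds the adaptivity gap. Sampling non-adaptive policies from paths of an optimal decision tree is a known technique [12]. Our addition is to take the first item from one path and the remaining items from an independent rerun of an earlier part of that path.

We do not determine the leading constant of the adaptivity gap, which remains between $1$ and $8/7$. Our hardness result does not apply to fixed $d$. Also, unlike the algorithm of [7], ours use the full size distributions.

## 2 The benefit of adaptivity

We start with an example against which the upper bounds can be measured. It simply places in each coordinate a version of a one-dimensional gadget of Barak et al. [2], who used it for a knapsack problem with insertion costs.

**Lemma 2.1.** *The adaptivity gap is at least $d$.*

*Proof.* Let $a_i=2^{i-n-2}$ for $1\le i\le n$. For each coordinate take $n$ items of unit value that use only this coordinate. The $i$-th has size $1-a_i$ with probability $p$, and size $a_i$ otherwise.

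In each coordinate, an adaptive policy can insert items by increasing index until it sees a large size. It never overflows, since $\sum_{l<i}a_l<a_i$. Hence $ADAPT\ge d(1-(1-p)^n)/p$.

A fixed set of $m\ge d$ items fits only if all of them are small, except possibly the item of highest index in each coordinate. This has probability at most $(1-p)^{m-d}$, so $NONADAPT\le d+1/p$. Let $n\to\infty$ and then $p\to0$. ∎

## 3 Bounding an adaptive policy

Both algorithms treat items of small value in the same way. Put
$$\phi(x)=\min\{\|x\|_\infty,1\},\qquad \mu_i=\mathbf E[\phi(S(i))].$$

**Lemma 3.1.** *In every run of every policy, the sizes that fit have total $\ell_1$ norm at most $d$. The sum of $\phi$ over all attempted sizes is at most $d+1$.*

*Proof.* Add up the $d$ capacity constraints. For the second claim, use $\phi(x)\le\|x\|_1$ for the sizes that fit, and $\phi\le1$ for the at most one size that does not. ∎

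**Definition 3.1.** *The greedy order on a set $L$ of items lists those with $\mu_i=0$ first, and then the others by nonincreasing $v_i/\mu_i$. Numbering $L$ in this order, let*
$$\pi_i=\prod_{l<i}(1-\mu_l),\qquad \Gamma(L)=\sum_{i\in L}\pi_iv_i .$$

Let $h(z)=z/(1-e^{-z})$, with $h(0)=1$. Then $1\le h(z)\le z+1$ for all $z\ge0$, and $h(z)\le z+1/3$ for $z\ge2$.

**Lemma 3.2.** *Suppose that all values in $L$ are at most $\tau$.*

*(a) The greedy order on $L$ has expected value at least $\Gamma(L)-\tau$.*

*(b) If $x\in[0,1]^L$ and $\sum_i x_i\mu_i\le z$, then $\sum_i x_iv_i\le h(z)\Gamma(L)$.*

*Proof.* Summation by parts gives the following comparison rule. If $\sum_{l\le i}a_l\mu_l\le\sum_{l\le i}a'_l\mu_l$ for all $i$, and $a_l\le a_l'$ whenever $\mu_l=0$, then $\sum a_lv_l\le\sum a'_lv_l$. Note also that $\sum_{l\le i}\pi_l\mu_l=1-\pi_{i+1}$.

(a) Let $y_i$ be the probability that the greedy order attempts item $i$, and let $z_i=\sum_{l\le i}y_l\mu_l$. Then $z_i$ is the expected sum of $\phi$ over the attempts among the first $i$ items. If one of these attempts overflows, that sum is at least $1$. Hence $y_{i+1}\ge1-z_i$, and so
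$$1-z_{i+1}\le(1-z_i)(1-\mu_{i+1}).$$
By induction, $z_i\ge1-\pi_{i+1}$. Items with $\mu_i=0$ have $y_i=\pi_i=1$. The comparison rule now gives $\sum y_iv_i\ge\Gamma(L)$. At most one attempted item is lost, and its value is at most $\tau$.

(b) Let $M_i=\sum_{l\le i}\mu_l$. Since $1-e^{-M}$ is concave and increasing in $M$,
$$\sum_{l\le i}x_l\mu_l\le\min\{z,M_i\}\le h(z)(1-e^{-M_i})\le h(z)(1-\pi_{i+1}).$$
Apply the comparison rule to $x$ and $h(z)\pi$. ∎

Let $L_\tau=\{i:v_i\le\tau\}$, and let $G_0$ be the maximum of $\Gamma(L_\tau)-\tau$ as $\tau$ ranges over the item values. We can compute $G_0$ in polynomial time, together with a sequence of expected value at least $G_0$.

**Lemma 3.3.** *Let $G\ge G_0$ with $G>0$. Call an item light if $v_i\le\epsilon G$, and heavy otherwise. If the expected sum of $\phi$ over the light attempts of a policy is at most $z$, then its expected value from light items is at most $(1+\epsilon)h(z)G$.*

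*Proof.* We may assume that light items exist. They form a set $L_\tau$ for an item value $\tau\le\epsilon G$, so $\Gamma(L_\tau)\le(1+\epsilon)G$. Let $x_i$ be the probability of attempting item $i$. The decision to attempt $i$ is independent of $S(i)$, so $\sum_{i\in L_\tau}x_i\mu_i\le z$. Apply Lemma 3.2(b). ∎

## 4 The adaptive algorithm

Let $A_k$ be the best expected value of an adaptive policy that makes at most $k$ attempts. For constant $k$ there are polynomially many histories of length at most $k$. Backward induction therefore finds $A_k$, and a policy attaining it, in polynomial time.

**The algorithm.** Let $0<\epsilon\le1/4$ and $k=\lceil2/\epsilon^2\rceil$. Compute $G=\max\{G_0,A_k\}$ and use the corresponding policy.

If $G=0$, no single item has positive expected value and $ADAPT=0$. So assume $G>0$.

**Lemma 4.1.** *The expected value $H$ that any adaptive policy obtains from heavy items is at most $(1+\epsilon)G$.*

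*Proof.* Let $T$ be the number of heavy attempts. All but at most one of them fit, so $H\ge\epsilon G(\mathbf E[T]-1)$. Divide the heavy attempts into consecutive groups of $k$, the last possibly shorter.

Conditioned on the history at which a group begins, its expected value is at most $A_k$. Indeed, we can start with an empty knapsack and imitate the policy from that history, inserting the heavy items of the group and only simulating the light ones. Whatever fits in the imitated run also fits in ours.

The number of groups is at most $1+(T-1)/k$. Therefore
$$H\le G\Big(1+\frac{H}{\epsilon Gk}\Big)\le G+\frac\epsilon2H ,$$
and $H\le G/(1-\epsilon/2)\le(1+\epsilon)G$. ∎

By Lemmas 3.1, 3.3 and 4.1,
$$ADAPT\le(1+\epsilon)\big(h(d+1)+1\big)G\le(1+\epsilon)(d+7/3)\,G .$$
Since $(1+\epsilon)\cdot 7/3<3$, we have proved the following.

**Theorem 4.1.** *For every fixed $\epsilon>0$, there is a polynomial-time algorithm for Stochastic Packing that computes a number $G$ and an adaptive policy of expected value at least $G$, such that*
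$$ADAPT\le\big((1+\epsilon)d+3\big)\,G .$$

## 5 The non-adaptive algorithm

We now replace decision trees of depth $k$ by sequences of length $k$. Let $N_k$ be the best expected value of a sequence of at most $k$ items. For constant $k$, it is found in polynomial time by enumerating sequences and their outcomes.

**The algorithm.** Let $0<\epsilon<1/2$, and let $k=k(\epsilon)$ be the constant of Lemma 5.1 below. Compute $G=\max\{G_0,N_k\}$ and use the corresponding sequence.

As before we may assume $G>0$, and we scale the values so that $G=1$. Fix an optimal deterministic adaptive policy. A *node* is a history at which this policy attempts an item. Call an entry of a size vector *big* if it exceeds $1-\epsilon$. At a node $u$, the possible sizes of the attempted item are of four kinds:

- *ordinary*: it fits and has no big entry;
- *single*: it fits and has exactly one big entry;
- *multiple*: it fits and has at least two big entries;
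- *overflowing*: it does not fit.

Denote their probabilities by $o_u,s_u,m_u,f_u$, and the value of the item by $v_u$. The expected gain at $u$ is $w_u=v_u(1-f_u)\le N_1\le1$.

**Definition 5.1.** *Let $c=8/7+\epsilon$. A node $u$ is critical if its item is heavy, $f_u\le1/8$, and $w_u>c(1-o_u+m_u)$.*

At a critical node we have $v_u\le8/7\le c$, and hence $v_u(o_u+s_u)=w_u-v_um_u>c(1-o_u)$. So $(v_u,o_u,s_u)$ belongs to the compact set
$$\mathcal K=\{(v,o,s):\ \epsilon\le v\le8/7,\ \ o,s\ge0,\ \ o+s\le1,\ \ v(o+s)\ge c(1-o)\}.$$

We will show that critical nodes are rare. Otherwise we could build a sequence of similar items that survives a big entry of its first item half of the time. The value of such a sequence is estimated by
$$F_k(v,o,s)=v\Big[o+s+\Big(o+\frac s2\Big)\sum_{i=1}^{k-1}o^i\Big].$$

**Lemma 5.1.** *There are $k\ge2$ and $\gamma,\zeta\in(0,1)$, depending only on $\epsilon$, with the following property. If the coordinates of a point of $\mathcal K$ are rounded down to multiples of $\zeta$, then $F_k\ge1+\gamma$ at the rounded point.*

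*Proof.* Consider a point of $\mathcal K$. If $o=1$, then $F_k\to\infty$. Otherwise, using $so\le(o+s)^2/4\le(o+s)/4$,
$$\lim_{k\to\infty}F_k=\frac{v(o+s-so/2)}{1-o}\ge\frac78\cdot\frac{v(o+s)}{1-o}\ge\frac{7c}8>1 .$$
The open sets $\{F_k>1\}$ thus cover $\mathcal K$, and they increase with $k$. By compactness, $F_k\ge1+2\gamma$ on $\mathcal K$ for some $k$ and $\gamma$. Uniform continuity gives $\zeta$. ∎

The *type* of a critical node is its rounded triple. The number of types depends only on $\epsilon$.

**Lemma 5.2.** *The expected number of critical nodes visited by the policy is $O_\epsilon(\sqrt d\log2d)$.*

*Proof.* Fix a type $(v,o,s)$ and call the critical nodes of this type *marked*. Put
$$\delta=\frac{\gamma}{7k},\qquad \ell=\Big\lceil\frac{\ln(d/\delta)}{2\delta^2}\Big\rceil,$$
and choose an integer $b=O_\epsilon(\sqrt d)$, with $b\ge k$, such that
$$\frac{3k}b+\frac{2k^2d}{\epsilon b(b-1)}\le\delta. \tag{1}$$

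We claim that, starting from any node, the probability of visiting at least $(\ell+1)b$ marked nodes is less than $1-\delta$. Applying the claim repeatedly bounds the expected number of marked nodes by $(\ell+1)b/\delta$. Summing over types then proves the lemma.

Suppose the claim fails at some node. We construct a random sequence of $k$ items whose expected value exceeds $1$.

*The experiment.* Simulate the policy from that node, and call this the main run. Cut it into $\ell+1$ consecutive segments, each ending with the outcome of its $b$-th marked attempt. A segment is *complete* if it contains $b$ marked attempts. Segments after the end of the run are empty.

For each of the first $\ell$ segments, draw a *twin*: an independent rerun of that segment from the history at which it begins. Then make the following choices.

- Choose $r$ uniformly from $\{1,\dots,\ell\}$.
- If segment $\ell+1$ is complete, choose one of its marked nodes $u_0$ uniformly.
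- If twin $r$ is complete, choose distinct marked nodes $u_1,\dots,u_{k-1}$ of it, uniformly and in random order.

The experiment *succeeds* if all these nodes are defined and their items are distinct. In that case our sequence consists of the items at $u_0,\dots,u_{k-1}$, in this order. Otherwise it is empty.

For each defined $u_i$, let $Y_i$ be a fresh independent sample of the size of its item. On success, these samples serve as the actual sizes. The kind of $Y_i$ always refers to the node $u_i$.

Let $\hat Y_0=Y_0$ if $Y_0$ fits at $u_0$. For $i\ge1$, let $\hat Y_i=Y_i$ if $Y_i$ is ordinary. In all other cases, including undefined nodes, let $\hat Y_i=0$.

*Step 1: comparing a segment with its twin.* For $t\le\ell$, let $Z_t(j)$ be the total size in coordinate $j$ of the ordinary outcomes at the marked nodes of segment $t$. Define $Z'_t(j)$ likewise for its twin.

Given all earlier segments and twins, $Z_t(j)$ and $Z_t'(j)$ are independent and identically distributed. So $Z'_t(j)\le Z_t(j)$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality and a union bound, the following holds except with probability $de^{-2\delta^2\ell}\le\delta$:
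$$\text{for every } j,\ \ Z'_t(j)\le Z_t(j)\ \text{ for at least }(1/2-\delta)\ell\text{ indices }t. \tag{2}$$

Call $Y_0$ *good* if it is ordinary, or if it is single and its big coordinate $j$ satisfies $Z'_r(j)\le Z_r(j)$. With probability at least $1-2\delta$, all $\ell+1$ segments are complete and (2) holds. Given such segments and twins, $r$ is uniform and independent of $(u_0,Y_0)$. So $Y_0$ is good with conditional probability at least $o+(1/2-\delta)s$.

Twin $r$ has the same distribution as segment $r$, so it is incomplete with probability at most $\delta$. Its nodes carry distinct items, so the item at $u_0$ is chosen again with probability at most $k/b$. Hence, for $1\le i<k$,
$$\Pr[\text{success},\ Y_0\text{ good},\ Y_1,\dots,Y_i\text{ ordinary}]\ge\Big(o+\frac s2\Big)o^i-4\delta-\frac kb. \tag{3}$$

*Step 2: overflow in the big coordinate.* Let $B_1$ be the event that $Y_0$ is single, with big coordinate $j$, and
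$$Z'_r(j)\le\theta<\sum_{i\ge1}\hat Y_i(j),\qquad\text{where }\theta=1-Y_0(j).$$
Condition on the main run, $r$, $u_0$ and a single outcome $Y_0$. This fixes $j$ and $\theta$, while twin $r$ is still a fresh run.

Let $g(x)=\min\{x/\theta,1\}$ if $\theta>0$, and let $g(x)$ be the indicator of $x>0$ if $\theta=0$. Let $X_t$ be coordinate $j$ of the outcome at the $t$-th marked node of the twin if that outcome is ordinary, and $0$ otherwise. Let $g_t$ be the conditional expectation of $g(X_t)$ at that node. Let $\chi_t$ indicate that the node exists and $X_1+\dots+X_{t-1}\le\theta$.

In every run $\sum_t\chi_tg(X_t)\le2$, because the counted terms other than the last sum to at most $1$. Since $\chi_t$ is determined before $X_t$ is drawn, $\mathbf E[\sum_t\chi_tg_t]\le2$.

If the twin is complete and $Z_r'(j)\le\theta$, then $\chi_1=\dots=\chi_b=1$. Given such a twin, $B_1$ implies $\sum_{i\ge1}g(\hat Y_i(j))\ge1$. By Markov's inequality, this has probability at most $\frac kb\sum_t\chi_tg_t$. If the twin is incomplete, $B_1$ cannot occur. Thus
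$$\Pr[B_1]\le 2k/b. \tag{4}$$

*Step 3: overflow elsewhere.* Let $B_2$ be the event that $\sum_{i\ge0}\hat Y_i(j)>1$ in some coordinate $j$ with $\hat Y_0(j)\le1-\epsilon$. If numbers $x_i\in[0,1-\epsilon]$ have sum $\Sigma>1$, then
$$\sum_{i<i'}x_ix_{i'}\ge\frac{\Sigma(\Sigma-1+\epsilon)}2>\frac\epsilon2 .$$
Therefore $\Pr[B_2]\le\frac2\epsilon\sum_j\sum_{i<i'}\mathbf E[\hat Y_i(j)\hat Y_{i'}(j)]$.

Fix $j$ and define $X_t$ for this coordinate as in Step 2. Let $\nu_t$ be its conditional mean at the $t$-th marked node of the twin, or $0$ if there is no such node. Ordinary outcomes fit, so from any history the expected sum of the remaining $\nu_t$ is at most $1$. For $1\le i<i'$, it follows that
$$\mathbf E[\hat Y_i(j)\hat Y_{i'}(j)]\le\frac2{b(b-1)}\,\mathbf E\Big[\sum_{t}\nu_t\sum_{t'>t}\nu_{t'}\Big]\le\frac2{b(b-1)} .$$
For the same reason, $\hat Y_{i'}(j)$ has mean at most $1/b$ given the main run, $r$, $u_0$ and $Y_0$. The same argument applied to segment $\ell+1$ gives $\mathbf E[\hat Y_0(j)]\le1/b$. So the displayed bound also holds for $i=0$, and
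$$\Pr[B_2]\le\frac{2k^2d}{\epsilon b(b-1)}. \tag{5}$$

*Step 4: the value of the sequence.* Suppose that the event in (3) occurs, and that neither $B_1$ nor $B_2$ does. If $Y_0$ has a big coordinate $j$, then
$$Z'_r(j)\le Z_r(j)\le1-Y_0(j),$$
because $Y_0$ is good and fits at $u_0$, which comes after segment $r$. Since $B_1$ fails, $Y_0+\dots+Y_i$ respects the capacity in coordinate $j$. Since $B_2$ fails, it does so in all other coordinates.

By (1), (3), (4) and (5), the item at $u_i$, for $i\ge1$, is packed with probability at least $(o+s/2)o^i-5\delta$. The experiment succeeds with probability at least $1-3\delta$, so the item at $u_0$ is packed with probability at least $o+s-3\delta$. All these items have value at least $v$, and $v\le8/7$. The expected value of the sequence is therefore at least
$$F_k(v,o,s)-5k\delta v\ge1+\gamma-\tfrac{40}{49}\gamma>1 .$$
The sequence is chosen before any actual size is drawn. Hence $N_k>1=G$, a contradiction. ∎

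**Theorem 5.1.** *For every fixed $\epsilon>0$, there is a polynomial-time algorithm for Stochastic Packing that computes a number $G$ and a non-adaptive policy of expected value at least $G$, such that*
$$ADAPT\le\Big(\big(\tfrac87+\epsilon\big)d+O_\epsilon(\sqrt d\log2d)\Big)G .$$
*In particular, the adaptivity gap is at most $(8/7+o(1))d$ as $d\to\infty$.*

*Proof.* Let $z$ be the expected sum of $\phi$ over light attempts. Let $y$ be the expected sum of $1-o_u+m_u=s_u+2m_u+f_u$ over the visited nodes with heavy items. Each big entry that fits uses more than $1-\epsilon$ of the total capacity $d$, and there is at most one overflow. Hence $z+(1-\epsilon)y\le d+1$.

We bound the contributions to $ADAPT$ separately.

- Light items contribute at most $(1+\epsilon)(z+1)$, by Lemma 3.3.
- Nodes with $f_u>1/8$ have $w_u\le8f_u$, and so contribute at most $8$.
- Critical nodes contribute $O_\epsilon(\sqrt d\log2d)$, by Lemma 5.2 and $w_u\le1$.
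- The remaining nodes with heavy items contribute at most $cy$.

Since $1+\epsilon\le c/(1-\epsilon)$, the total is at most $\frac{c}{1-\epsilon}(d+2)+O_\epsilon(\sqrt d\log2d)$. Rescaling $\epsilon$ completes the proof. ∎

## 6 Inapproximability of Stochastic Packing

We first explain why the reduction must use random sizes. For deterministic PIP, the argument of Frieze and Clarke [11] gives ratio $\epsilon d+2$. Let $G$ be the best value among the feasible sets of at most $\lfloor1/\epsilon\rfloor+1$ items and the rounded-down basic optimal LP solutions on the sets $L_\tau$. A feasible set has at most $1/\epsilon$ items of value above $\epsilon G$, so these are worth at most $G$. The others are worth at most $G+d\epsilon G$, because a basic solution has at most $d$ fractional variables.

Our items will describe locally satisfying labelings of a constraint system, as the vertices do in [10]. We amplify the gap using expander walks, as in [1].

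### 6.1 The constraint system

**Theorem 6.1** (Chan [6, Theorem 1.1]). *Let $k\ge3$ and let $\Lambda$ be a finite abelian group. Let $C$ be a proper subgroup of $\Lambda^k$ such that any two coordinates of a uniform element of $C$ are uniform on $\Lambda^2$. Consider weighted systems of constraints*
$$(\sigma(x_1)-b_1,\dots,\sigma(x_k)-b_k)\in C,$$
*where $b_i\in\Lambda$ and $x_1,\dots,x_k$ come from $k$ disjoint classes of variables. For every $\eta>0$, it is NP-hard to distinguish whether some labeling $\sigma$ satisfies at least a $1-\eta$ fraction of the weight, or every labeling satisfies at most a $|C|/|\Lambda|^k+\eta$ fraction.*

**Lemma 6.1.** *Fix a prime $q\ge3$ and $\epsilon>0$. Consider lists of $m$ constraints on $d$ variables with labels in $\{1,\dots,q\}$. Each constraint has $q$ distinct variables and $q^2$ satisfying labelings, and each variable occurs in at least $qm/(2d)$ constraints. It is NP-hard to distinguish the following cases.*

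- *YES: some labeling satisfies at least $(1-\epsilon)m$ constraints.*
- *NO: every labeling satisfies at most $2q^{2-q}m$ constraints.*

*We may assume that $m$ is a square and that $m$ and $d$ exceed any given constant.*

*Proof.* Apply Theorem 6.1 with $k=q$, $\Lambda=\mathbb Z_q$, $C=\{(\alpha+\beta z)_{z\in\mathbb Z_q}:\alpha,\beta\in\mathbb Z_q\}$, and $\eta$ sufficiently small. By rounding the weights and repeating constraints, we obtain an unweighted list of $m_0$ constraints with the stated gap, where $m_0$ is as large as we wish.

Replace each variable $x$, occurring $D_x$ times, by $D_x$ copies. Replace each constraint on $x_1,\dots,x_q$ by $m_0^q$ constraints indexed by $(r_1,\dots,r_q)\in\{1,\dots,m_0\}^q$, using copy $r_i\bmod D_{x_i}$ of $x_i$. Now $d=qm_0$ and $m=m_0^{q+1}$. The number of occurrences of each copy of $x$ is at least
$$D_x\lfloor m_0/D_x\rfloor m_0^{q-1}\ge m_0^q/2=qm/(2d).$$

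A labeling of the original variables extends to the copies with the same satisfied fraction. Conversely, given a labeling of the copies, choose independent uniform $r_x\in\{1,\dots,m_0\}$ and give $x$ the label of its copy $r_x\bmod D_x$. This preserves the satisfied fraction in expectation.

Finally, repeating the entire list $m$ times makes its length a square. ∎

In the NO case, even partial agreement with a constraint is rare.

**Lemma 6.2.** *In the NO case, fix a labeling $\sigma$ and a number $a\ge0$. At most a $2^{q+1}q^{2-a}$ fraction of the constraints have a satisfying labeling that agrees with $\sigma$ on at least $a$ variables.*

*Proof.* Independently for each variable, keep its label with probability $1/2$, and otherwise draw a uniform label. Each constraint in question becomes satisfied with probability at least $2^{-q}q^{-(q-a)}$. The expected satisfied fraction is at most $2q^{2-q}$. ∎

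From now on, let $\epsilon<1/10$ be the reciprocal of an integer. Put $\delta=2^{q+1}q^{2-\epsilon^2q/2}$, and choose the prime $q$ so large that
$$\delta\le\epsilon/2,\qquad 2^{q+1}q^2(2\delta)^{\epsilon/2}\le\epsilon/4. \tag{6}$$
This is possible because $\ln(1/\delta)$ grows as $q\ln q$.

On the $m$ constraints, place a $\Delta$-regular multigraph whose transition matrix $A$ has all nontrivial eigenvalues at most $\delta$ in absolute value. A constant power of the Margulis–Gabber–Galil graph [13, Section 8] has this property. We may take $\Delta$ to be a constant with $4/\epsilon\le\Delta\le m$.

Let $t=O(\log d)$ be the least odd integer with $2^t\ge2qd^2/\epsilon^2$. There are $W=m\Delta^{t-1}$ walks $(c_1,\dots,c_t)$, where parallel edges are distinguished. We include the proof of the standard estimates that we need.

**Lemma 6.3** (see [1]). *Let $B$ be a set of $\beta m$ constraints.*

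*(a) For nonempty $I\subseteq\{1,\dots,t\}$, at most $W(\beta+\delta)^{|I|}$ walks have $c_s\in B$ for all $s\in I$.*

*(b) If $\beta\ge\delta$, at least $W(\beta-\delta)^t$ walks lie entirely in $B$.*

*Proof.* Assume $\beta>0$. Let $P$ be the coordinate projection onto $B$, and let $u$ be the indicator vector of $B$ scaled to unit length. For $g\ge1$, the matrix $A^g$ is within $\delta$, in operator norm, of the matrix with all entries $1/m$. Hence $\|PA^gP\|\le\beta+\delta$ and $u^TAu\ge\beta-\delta$.

The fraction of walks in (a) is $\beta\,u^T\prod_i(PA^{g_i}P)\,u$, where the $g_i$ are the $|I|-1$ gaps in $I$. This proves (a).

The fraction in (b) is $\beta\,u^T(PAP)^{t-1}u$. Since $t-1$ is even, Jensen's inequality applied to the spectrum of $PAP$ bounds it below by $\beta(u^TAu)^{t-1}$. ∎

### 6.2 The packing instance

There is one coordinate for each of the $d$ variables. Let $r=\lceil\epsilon q\rceil$. We create an item of value $1$ for each choice of

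- a walk $(c_1,\dots,c_t)$;
- satisfying labelings of $c_1,\dots,c_t$ that agree on shared variables, and so form one partial labeling $y$;
- a set $J_s$ of $r$ variables of $c_s$, for every $s$.

The $rt$ pairs $(s,x)$ with $x\in J_s$ are the *slots* of the item. The number of items is at most $N=W(2^qq^2)^t$, which is polynomial. Define
$$a_l=(3N)^{l-q-1}\quad(1\le l\le q),\qquad K=W(\epsilon/4)^t,\qquad p=\frac{\epsilon}{2qdK}.$$
Here $K\ge1$, since $W\ge\Delta^t$. Also $Na_l\le1/3$ for all $l$.

The *base size* of an item is $a_{y(x)}$ in each coordinate $x\in\bigcup_sJ_s$, and $0$ elsewhere. With probability $1-p$, the item has its base size. With probability $p$ it *spikes*: a slot $(s,x)$ is chosen uniformly, and coordinate $x$ of the base size is replaced by $1-Na_{y(x)}$.

All sizes lie in $[0,1]^d$, and the instance can be written down in polynomial time.

**Lemma 6.4.** *In the YES case, $ADAPT\ge(1-7\epsilon)d/p$.*

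*Proof.* Let $\sigma$ satisfy at least $(1-\epsilon)m$ constraints. Call a coordinate *free* if no spike has occurred in it. Call an item *eligible* if its labeling agrees with $\sigma$ and all its slots are in free coordinates. Our policy attempts unused eligible items until $D=\lceil(1-6\epsilon)d\rceil$ spikes have occurred, or no such item remains.

The load in a free coordinate $x$ is at most $(N-1)a_{\sigma(x)}$. So every eligible item fits, whether it spikes or not.

Before the $D$-th spike, more than $6\epsilon d$ coordinates are free. Their variables have at least $3\epsilon qm$ occurrences. Constraints with fewer than $\epsilon q$ free variables account for at most $\epsilon qm$ of these, so at least $2\epsilon m$ constraints have $r$ or more free variables. At least $\epsilon m$ of those are satisfied by $\sigma$.

Each walk within this last set gives a different eligible item. By Lemma 6.3(b) and (6), the number of eligible items, used or not, is at least
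$$W(\epsilon/2)^t=2^tK\ge\frac d{\epsilon p}.$$

Let $T$ be the number of attempts. The expected number of spikes equals $p\,\mathbf E[T]$ and is at most $d$. The policy can stop before the $D$-th spike only if $T\ge d/(\epsilon p)$. By Markov's inequality, this has probability at most $\epsilon$. Hence $p\,\mathbf E[T]\ge(1-\epsilon)D\ge(1-7\epsilon)d$, and every attempt earns $1$. ∎

Call an item *close* to a labeling $\sigma$ if at least $\epsilon rt$ of its slots $(s,x)$ have $y(x)=\sigma(x)$.

**Lemma 6.5.** *In the NO case, at most $K$ items are close to any given labeling $\sigma$.*

*Proof.* Let $B$ consist of the constraints with a satisfying labeling that agrees with $\sigma$ on at least $\epsilon^2q/2$ variables. By Lemma 6.2, $|B|\le\delta m$.

A step with $c_s\notin B$ supplies fewer than $\epsilon r/2$ agreeing slots, and any step supplies at most $r$. The walk of a close item therefore has at least $\epsilon t/2$ steps in $B$. By Lemma 6.3(a) and a union bound over sets of steps, there are at most $W2^t(2\delta)^{\epsilon t/2}$ such walks. Each gives at most $(2^qq^2)^t$ items. By (6), the product is at most $K$. ∎

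**Lemma 6.6.** *In the NO case, $ADAPT\le(1+3\epsilon)/p$.*

*Proof.* Consider any adaptive policy. At each moment, let $\sigma(x)$ be the largest label $y(x)$ among the packed items having a slot in coordinate $x$, or $1$ if there are none. Labels never decrease, so $\sigma$ changes at most $d(q-1)$ times in a run.

Call an attempt *exceptional* if its item has a slot with $y(x)>\sigma(x)$, or is close to the current $\sigma$. An attempt of the first kind either changes $\sigma$ or ends the run, so there are at most $dq$ of them. The run passes through at most $dq$ labelings and attempts each item at most once. By Lemma 6.5, there are at most $dqK$ attempts of the second kind. Thus every run has at most $2qdK=\epsilon/p$ exceptional attempts.

In any other attempt, more than a $1-\epsilon$ fraction of the slots have $y(x)<\sigma(x)$. For such a slot, the load in coordinate $x$ is at least $a_{\sigma(x)}\ge3Na_{y(x)}$, so a spike there overflows. The attempt therefore ends the run with conditional probability at least $(1-\epsilon)p$. The expected number of these attempts is at most $1/((1-\epsilon)p)$.

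All values are $1$, so $ADAPT\le\big(\epsilon+1/(1-\epsilon)\big)/p\le(1+3\epsilon)/p$. ∎

Put $V=(1+3\epsilon)/p\ge1$. Then $ADAPT\le V$ in the NO case, and $ADAPT\ge(1-10\epsilon)dV$ in the YES case. Rescaling $\epsilon$ gives the counterpart of Theorem 4.1.

**Theorem 6.2.** *Fix $\epsilon\in(0,1)$. Given an instance of Stochastic Packing, with $d$ part of the input, and a number $V\ge1$, it is NP-hard to distinguish*
$$ADAPT\le V\qquad\text{from}\qquad ADAPT\ge(1-\epsilon)\,d\,V .$$
*This holds even if all values are $1$, all sizes lie in $[0,1]^d$, and $d$ exceeds any given constant.*

The same barrier applies to policies that never compute their own value.

**Corollary 6.1.** *Fix $\epsilon\in(0,1)$. Unless $NP\subseteq BPP$, no adaptive policy whose decisions are computed from the instance and the history in randomized polynomial time achieves expected value $ADAPT/((1-\epsilon)d)$ on all instances of sufficiently large dimension.*

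*Proof.* Apply Theorem 6.2 with $\epsilon/2$. Such a policy earns at most $V$ in expectation in one case, and at least $V(1-\epsilon/2)/(1-\epsilon)$ in the other. Its total value never exceeds the number of items, and $V\ge1$. Polynomially many simulations therefore distinguish the two cases with high probability. ∎
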